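# Counterfactual Fairness from Attribute-Blind Pretrained Models: A Sharp Majority Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained model can be made counterfactually fair by averaging its outputs over an individual's counterfactuals, and this is optimal when the model is the Bayes predictor given both the features and the sensitive attribute. Off-the-shelf models, however, often take only the features. We ask how much of the optimal fair accuracy can be recovered from such a blind model without labels. The answer is governed by the share $p$ of the largest group. If $p>1/2$, querying the model at counterfactuals of counterfactuals gives an exactly fair predictor whose classification error is within a factor $2p/(2p-1)$ of optimal and whose Brier score is within a factor $2/(2p-1)$. Both constants are best possible, whereas averaging achieves no finite factor. If $p\le 1/2$, no method achieves a finite factor. We also show that counterfactual estimation errors do not accumulate along the iteration, find the exact identification threshold for increasing latent causal models, and determine the optimal error as a function of the number of queries.

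## 1 Introduction

Counterfactual Fairness (CF) requires a prediction to be unaffected by an intervention on the sensitive attribute $A$ (Kusner et al., 2017). Since retraining a large model is expensive and its training labels may be unavailable, it is attractive to enforce CF afterwards. Zhou et al. (2024a) do so with Postprocessing for CF (PCF), which averages a pretrained model over the counterfactuals of the test point. With true counterfactuals, PCF is fair for every pretrained model, and it is optimal when that model is $\mathbb E[Y\mid X,A]$. Later work quantifies the accuracy cost and the effect of estimation error (Zhou et al., 2024b; Generali Lince et al., 2026). These optimality results also start from a model that sees $A$. Appendix A discusses other related work.

The off-the-shelf models that motivate PCF need not have this form. Indeed, Algorithm 2 of Zhou et al. (2024a) declares its input to be a function of the features alone, while the accompanying optimality theorem needs a function of $(x,a)$. The difference matters whenever groups overlap. The value $\mathbb E[Y\mid X=x]$ blends several *different individuals*, one from each group, who happen to share the features $x$. Averaging blends them further. This raises the question: *can a model that never sees the sensitive attribute be postprocessed into an optimal fair predictor?*

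The table gives the answer in terms of the largest group share $p$. The first two rows ask whether $\mathbb E[Y\mid X]$ determines the optimal fair predictor when the labels are unbiased (Section 2.2). The last two allow arbitrarily biased labels and give the best guaranteed ratio to the optimal fair risk.

| | $p<1/2$ | $p=1/2$ | $p>1/2$ |
|---|---|---|---|
| Recovery in every invertible model | no | no | yes |
| Recovery in every increasing latent model | no | yes | yes |
| Best factor, classification error | $\infty$ | $\infty$ | $2p/(2p-1)$ |
| Best factor, Brier score | $\infty$ | $\infty$ | $2/(2p-1)$ |

Our contributions are the following.

1. We give a label-free postprocessor that attains both factors for any number of groups, and we prove matching lower bounds (Theorem 4.2).
2. We bound its error under estimated counterfactuals, uniformly in the number of iterations (Theorem 4.3).
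3. We determine when recovery remains possible without a strict majority (Theorem 5.1).
4. We find the optimal recovery error with $n$ queries to the pretrained model. It is exponentially small for two groups and polynomial, with an explicit exponent, for three or more (Theorem 5.2).

## 2 Preliminaries

### 2.1 Notation

All spaces are standard Borel and all maps are measurable. The attribute $A\in\{0,\dots,m-1\}$, $m\ge2$, has probabilities $p_a>0$, of which $p_0$ is the largest. We write
$$p=p_0,\qquad q=1-p,\qquad \gamma=p-q,\qquad r=q/p .$$
As in Zhou et al. (2024a), the exogenous noise $U$ is independent of $A$, the features are $X=F_X(U,A)$, and each $F_X(\cdot,a)$ is injective. We call this the *feature model*. Its counterfactual generating mechanism satisfies $G(F_X(u,a),a,a')=F_X(u,a')$. The label $Y\in[0,1]$ has an arbitrary conditional law given $(U,A)$.

Let $P_X$ be the law of $X$, let $P_a$ be its law given $A=a$, and let $\pi_a(x)=P(A=a\mid X=x)$. Put $G_a(x)=G(x,a,0)$, with $G_0$ the identity. We identify an individual with
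$$V=G_A(X)=F_X(U,0),$$
the features that the individual would have in the largest group. Thus $V\sim P_0$ is independent of $A$. We write $\|f\|=\mathbb E|f(V)|$. Since $\pi_a\,dP_X=p_a\,dP_a$, every $f\ge0$ satisfies
$$\int \pi_a\,(f\circ G_a)\,dP_X=p_a\|f\|. \tag{1}$$

### 2.2 Counterfactual Fairness

Predictors take values in $[0,1]$.

**Definition 2.1.** A predictor $\psi(x,a)$ is *fair* if, almost surely, $\psi(F_X(U,a),a)$ does not depend on $a$. Equivalently, $\psi(X,A)=f(V)$ almost surely for some $f$.

Let $\eta_a(v)=\mathbb E[Y\mid V=v,A=a]$ and $h=\sum_ap_a\eta_a$. The Bayes predictor is $\phi^*(x,a)=\eta_a(G_ax)$, and the optimal fair predictor for squared loss is $\phi^*_{\rm CF}(x,a)=h(G_ax)$ (Zhou et al., 2024a, Theorem 4.2). We call the labels *unbiased* if $\eta_a=h$ for all $a$, as happens when $Y$ depends only on $U$ and independent noise. The features may still depend strongly on $A$.

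**Blind pretrained models.** A blind model is a function $\phi(x)\in[0,1]$. The best one is
$$\phi^\circ(x)=\mathbb E[Y\mid X=x]=\sum_a\pi_a(x)\,\eta_a(G_ax), \tag{2}$$
and we write $\varepsilon=\mathbb E|\phi(X)-\phi^\circ(X)|$. Given a blind model, PCF returns $\sum_{b}p_b\,\phi(G(x,a,b))$.

**Metrics.** Let $R_1(\psi)=\mathbb E|Y-\psi(X,A)|$ and $R_2(\psi)=\mathbb E(Y-\psi(X,A))^2$, with infima $R_1^*,R_2^*$ over fair predictors. For binary $Y$, $R_1$ is the classification error of thresholding $\psi$ at a uniform random level shared by all individuals, and $R_1^*$ is the error of the best fair classifier. We use $R_2$ only for binary $Y$, where it is the Brier score. For two groups, the Total Effect is
$$\mathrm{TE}(\psi)=\mathbb E|\psi(F_X(U,0),0)-\psi(F_X(U,1),1)|.$$

**Definition 2.2.** A *postprocessor* knows the feature model, receives $(x,a)$, and may evaluate $\phi$ anywhere. It sees no labels. It may be randomized, in which case risks are averaged over its randomness. It has *factor* $C$ for $R_j$ if, given $\phi=\phi^\circ$, it achieves $R_j\le CR_j^*$ for every label distribution.

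Our lower bounds apply even to postprocessors whose output is not fair.

### 2.3 ILD

In an Invertible Latent Domain Causal Model (ILD; Zhou et al., 2024c), $U\in\mathbb R^d$ and $X=g(F_Z(U,A))$, where $g$ is injective and each $F_Z(\cdot,a)$ is invertible and autoregressive. We allow any law for $U$.

A map of $\mathbb R^d$ is *increasing triangular* if its $i$-th coordinate depends only on $u_1,\dots,u_i$ and is an increasing bijection of $\mathbb R$ in $u_i$. These maps form a group. An ILD is *increasing* if every $F_Z(\cdot,a)$ is increasing triangular. This includes all latent additive noise models with a common causal order.

## 3 Issues with Blind Pretrained Models

One small model exhibits three separate difficulties.

**Setup.** Let $p>1/2$ and consider the scalar increasing ILD
$$P(U=n)=(1-r)r^n\quad(n=0,1,\dots),\qquad X=U+\mathbf 1\{A\ne0\}.$$
Then $P(X=0)=p(1-r)=\gamma$. For $n\ge1$, the event $X=n$ splits into $\{U=n,A=0\}$ and $\{U=n-1,A\ne0\}$. These are equally likely because $pr=q$.

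**Error from averaging.** Let $Y^{\rm I}=\mathbf 1\{U\text{ is even}\}$. Then $R_1^*=R_2^*=0$, while
$$\phi^\circ(0)=1,\qquad \phi^\circ(n)=1/2\quad(n\ge1). \tag{3}$$
PCF returns $p+q/2$ when $U=0$ and $1/2$ otherwise. Its classification error is $(1-r)q/2+r/2=q$.

*Observation.* PCF has no finite factor for either risk. With a 60/40 split it errs 40% of the time, although a fair classifier with zero error exists. Yet the information is still present: $h(0)=\phi^\circ(0)$ and $h(n)=2\phi^\circ(n)-h(n-1)$.

**Error from label bias.** Let $Y^{\rm II}=1$ if $X=0$, and $Y^{\rm II}=1-Y^{\rm I}$ otherwise. The blind Bayes predictor is again (3). The label is determined by $U$ except at $U=0$, where $h(0)=p$. Hence
$$R_1^*=(1-r)q,\qquad R_2^*=(1-r)pq .$$

*Observation.* A postprocessor with a finite factor must output $Y^{\rm I}$ almost surely when given (3). Under $Y^{\rm II}$, both of its risks are then $P(X\ne0)=2q$. Since $1-r=\gamma/p$, its factor is at least $2p/\gamma$ for $R_1$ and at least $2/\gamma$ for $R_2$. The same pair of labels rules out any finite factor for cross-entropy.

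**Error from pretraining.** Let $Y^{\rm III}=1-Y^{\rm I}$, and supply the function (3) as the pretrained model. It differs from the true $\phi^\circ$ only at $x=0$, so $\varepsilon=\gamma$.

*Observation.* The optimal fair risks are zero, but every postprocessor with a finite factor now has risk $1=\varepsilon/\gamma$.

**Conclusion.** Recovery may require queries far from the individual's own counterfactuals, and some amplification of label bias and pretraining error is unavoidable. The next section shows that this example is exactly the worst case.

## 4 Fair Algorithm with Iterated Counterfactuals

Throughout this section $p>1/2$. Proofs are given in Appendix B.

### 4.1 Postprocessing algorithm with blind models

By (2), $\phi^\circ(v)$ blends the majority individual $v$ with the individuals $G_av$, $a\ge1$. If we had predictions for the latter, we could subtract their contribution. We obtain those predictions in the same way, recursively.

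> **Algorithm 1: Iterated PCF (IPCF)**
>
> **Input:** blind model $\phi$, maps $G_a$, propensities $\pi_a$, depth $k$, test point $(x,a)$.
>
> Set $f_0\equiv1/2$, and define recursively
> $$f_{j+1}(v)=\operatorname{clip}_{[0,1]}\left(\frac{\phi(v)-\sum_{b\ge1}\pi_b(v)f_j(G_bv)}{\pi_0(v)}\right).$$
> If $\pi_0(v)=0$, the value is $1$ when the numerator is positive and $0$ otherwise.
>
> **Output:** $\psi_k(x,a)=f_k(G_ax)$.

Beyond the inputs of PCF, the algorithm needs only the propensities, which can be estimated from unlabeled pairs $(x,a)$. For two groups it evaluates $\phi$ at $k$ points. Although it divides by $\pi_0$, none of our results assumes that $\pi_0$ is bounded below.

**Lemma 4.1.** *For every $\phi$ and $k$, the predictor $\psi_k$ is fair. The recursion has a fixed point $f_\infty$, unique up to $P_0$-null sets, and $\|f_k-f_\infty\|\le r^k/2$.*

**Theorem 4.2.** *For every feature model, label distribution, blind model $\phi$ and depth $k\le\infty$,*
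$$\mathbb E|\psi_k-\phi^*_{\rm CF}|\le\frac{\mathbb E|\phi^*-\phi^*_{\rm CF}|+\varepsilon}{2p-1}+\frac{r^k}2, \tag{4}$$
$$R_1(\psi_k)\le\frac{2p}{2p-1}\,R_1^*+\frac{\varepsilon}{2p-1}+\frac{r^k}2 . \tag{5}$$
*If $Y$ is binary, then also*
$$R_2(\psi_k)\le\frac{2}{2p-1}\,R_2^*+\frac{\varepsilon}{2p-1}+r^k . \tag{6}$$
*For every vector of group proportions with $p>1/2$, there is a scalar increasing ILD in which no postprocessor has a smaller factor for either risk. In that model, no postprocessor with a finite factor has a smaller coefficient on $\varepsilon$.*

For unbiased labels, (4) shows that the blind Bayes predictor determines $\phi^*_{\rm CF}$ exactly. For arbitrary labels, one algorithm attains both optimal factors. Postprocessing can even *improve* accuracy: under $Y^{\rm I}$, every blind classifier has error at least $q$, whereas $\psi_\infty$ is fair and has error zero.

### 4.2 Estimated counterfactuals

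With limited causal knowledge, we must run Algorithm 1 with estimates $\hat G_a$ and $\hat\pi$. Here $\hat G_0$ is the identity and $\hat\pi(x)$ is a probability vector. Call the result $\hat\psi_k$. Composing an inaccurate map $k$ times can move the queries far from the correct points, so one might expect the error to grow with $k$. It remains bounded.

Fix any fair comparator $\psi(x,a)=f(G_ax)$. With TV denoting total variation distance, define
$$\varepsilon_\pi=\mathbb E\,\mathrm{TV}(\hat\pi(X),\pi(X)),\qquad
\varepsilon_{\rm fit}=\sum_{a\ge1}p_a\mathrm{TV}\big((\hat G_a)_\#P_a,P_0\big),$$
$$\varepsilon_G=\mathbb E|f(\hat G_AX)-f(G_AX)|,\qquad
\bar\varepsilon=\varepsilon+\varepsilon_\pi+\varepsilon_{\rm fit}+\varepsilon_G .$$

**Theorem 4.3.** *For every finite $k$,*
$$R_1(\hat\psi_k)\le\frac{2p}{2p-1}\big(R_1(\psi)+\bar\varepsilon\big)+\frac{r^k}{2}.$$
*For two groups,*
$$\mathrm{TE}(\hat\psi_k)\le\frac{2\,(\mathbb E|\phi^*-\psi|+\bar\varepsilon)}{2p-1}+\frac{\varepsilon_{\rm fit}+\varepsilon_G}{q}+r^k .$$

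If $f$ is $L$-Lipschitz, then $\varepsilon_G$ is at most $L$ times the mean error of a *single* counterfactual. No regularity of $\phi$ or $\hat G$ is needed. With unbiased labels and $\psi=\phi^*_{\rm CF}$, the term $\mathbb E|\phi^*-\psi|$ vanishes.

## 5 Limits of Postprocessing

### 5.1 Populations without a majority

We say that a feature model *erases a label* if there is a binary function $Y$ of $U$ with $\phi^\circ\equiv1/2$. Both $Y$ and $1-Y$ are then unbiased, admit perfect fair classifiers, and produce the same blind model. Every postprocessor has classification error at least $1/2$ on one of them, and Brier score at least $1/4$ on one of them.

**Theorem 5.1.** *Fix any vector of group proportions.*

1. *If $p<1/2$, some scalar increasing ILD with standard normal noise erases a label.*
2. *If $p=1/2$, some feature model erases a label. Moreover, no finite factor for either risk holds over all scalar increasing ILDs.*
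3. *If $p=1/2$, then in every increasing ILD, of any dimension, $\phi^\circ$ determines $\phi^*_{\rm CF}$ among unbiased label distributions.*

Together with Theorem 4.2, this proves the table in Section 1. The relevant proportions are those of the population on which $\phi$ was trained. In particular, rebalancing groups to equal size before blind training can erase a label that would have been exactly recoverable from any mixture with a majority group.

### 5.2 Number of queries

PCF makes $m$ calls to the pretrained model per prediction. To measure the cost of recovery, fix proportions with $p>1/2$ and define
$$e_n=\sup_{\text{feature model}}\ \inf_{\text{postprocessor}}\ \sup_{\text{unbiased labels}}\ \mathbb E|\psi-\phi^*_{\rm CF}|.$$
Each prediction must be computed from at most $n\ge1$ adaptively chosen evaluations of $\phi^\circ$. Computation involving only the feature model is not counted.

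**Theorem 5.2.** *For two groups,*
$$(1-r)\,r^n/2\le e_n\le r^n/2 .$$
*For three or more groups, let $s\in(0,1)$ be the unique solution of $\sum_{a\ge1}p_a^{\,s}=p_0^{\,s}$. Then*
$$e_n=\Theta\big(n^{1/2-1/s}\big),$$
*with constants depending only on the proportions. The upper bounds are attained by postprocessors that are exactly fair for every value of their random seed.*

For example, proportions $(2/3,1/3)$ give $e_n=\Theta(2^{-n})$. Splitting the minority into two equal groups leaves the factors in Theorem 4.2 unchanged, but gives $e_n=\Theta(n^{-3/2})$.

## 6 Conclusion and Future Works

A blind Bayes predictor can always be converted into a fair predictor with near-optimal risk exactly when one group forms a strict majority. The conversion subtracts along chains of counterfactuals, and we have determined its best constants and its query cost.

Our results are theoretical and concern the worst case. We report no experiments, and IPCF need not beat PCF on a given instance. For example, if $X$ reveals $A$, blindness loses nothing and PCF is already optimal. Theorem 4.3 measures distribution fit in total variation, and a weaker metric would be preferable in high dimensions. For three or more groups, the query-optimal method samples from an infinite family of known weights, and we do not bound the time needed to do so.

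## A Related Works

**Postprocessing for CF.** The closest work is Zhou et al. (2024a;b). The second paper bounds the effect of a uniformly bounded counterfactual error on PCF applied to a Lipschitz $\phi^*(x,a)$. Wang et al. (2019) and Arévalo & Oliva (2026) also average attribute-aware predictors. Generali Lince et al. (2026) recalibrate one by optimal transport, under a version of CF with resampled noise. Matton et al. (2026) prove optimality of counterfactual averaging for a model that takes only the input, in a setting where the attribute is a function of that input. The blending in (2) is then absent. To our knowledge, earlier work gives no guarantee relative to the optimal fair risk from a blind model when groups overlap.

**Other fairness criteria.** For equalized odds, postprocessing the attribute-aware Bayes score is optimal (Hardt et al., 2016), while postprocessing a restricted model can be poor (Woodworth et al., 2017). The unawareness literature, such as Divol & Gaucher (2024), requires the *final* predictor to be blind. In our problem only the pretrained model is blind.

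**Inverse problems.** For unbiased labels, (2) is a conditional moment equation, and identification is a completeness question in the sense of Newey & Powell (2003). Inversion under diagonal dominance is classical and is used for misclassified data (Molinari, 2008). Closing a polygon to obtain a converse is also classical (Camion & Hoffman, 1966). Torgovitsky (2015) and D'Haultfœuille & Février (2015) iterate monotone maps to prove identification with discrete instruments. Lemma B.3 is in the spirit of work on monotone Markov chains (Dubins & Freedman, 1966).

**Local linear solvers.** Sampling a Neumann series goes back to von Neumann and Ulam (Forsythe & Leibler, 1950) and underlies sublinear solvers (Andoni et al., 2019; Feng et al., 2025; Kwok et al., 2025). Our proof of Theorem 5.2 combines it with Tunstall's (1967) parsing tree and two ideas from numerical integration (Bakhvalov, 1959): computing the main part exactly, and proving lower bounds with random signs.

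## B Proofs

### B.1 Proof of Lemma 4.1

We have $\psi_k(F_X(u,a),a)=f_k(F_X(u,0))$ for every $a$, so $\psi_k$ is fair.

Let $\mathcal T$ denote one step of the recursion. Since clipping is 1-Lipschitz,
$$\pi_0|\mathcal Tf-\mathcal Tf'|\le\sum_{a\ge1}\pi_a\,|f-f'|\circ G_a .$$
Integrating against $P_X$ and using (1) gives $p\|\mathcal Tf-\mathcal Tf'\|\le q\|f-f'\|$. Thus $\mathcal T$ is an $r$-contraction on the complete space of $[0,1]$-valued elements of $L^1(P_0)$. Banach's fixed point theorem and $\|f_0-f_\infty\|\le1/2$ finish the proof. ∎

### B.2 Proof of Theorem 4.2

We first prove two lemmas. The first allows estimated inputs, so that it also serves for Theorem 4.3.

**Lemma B.1.** *Let $\hat{\mathcal T}$ be one step of the recursion with inputs $\hat G,\hat\pi$. Every $[0,1]$-valued $f$ satisfies*
$$p\|\hat{\mathcal T}f-\eta_0\|\le\varepsilon+\varepsilon_\pi+\sum_{a\ge1}p_a\int|f\circ\hat G_a-\eta_a\circ G_a|\,dP_a .$$

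*Proof.* Fix $x$ at which (2) holds, and suppress it from the notation. Put $z_0=\hat{\mathcal T}f(x)$, $z_a=f(\hat G_ax)$ for $a\ge1$, and $y_a=\eta_a(G_ax)$. All these numbers lie in $[0,1]$. The definition of the update, including the case $\hat\pi_0=0$, gives
$$z_0>0\ \Rightarrow\ \sum_a\hat\pi_az_a\le\phi,\qquad z_0<1\ \Rightarrow\ \sum_a\hat\pi_az_a\ge\phi .$$
Also $|\sum_a(\hat\pi_a-\pi_a)z_a|\le\mathrm{TV}(\hat\pi,\pi)$ and $\phi^\circ=\sum_a\pi_ay_a$. Use the first implication if $z_0>y_0$ and the second if $z_0<y_0$. In both cases,
$$\pi_0|z_0-y_0|\le|\phi-\phi^\circ|+\mathrm{TV}(\hat\pi,\pi)+\sum_{a\ge1}\pi_a|z_a-y_a| .$$
Integrate against $P_X$. ∎

**Lemma B.2.** *Let $t,c,\eta_0,\dots,\eta_{m-1}\in[0,1]$, let $h=\sum_ap_a\eta_a$, and put*
$$\Psi(t)=p|t-\eta_0|-\sum_{a\ge1}p_a|t-\eta_a| .$$
*If $p>1/2$, then*
$$\gamma|t-c|\le\Psi(t)+\sum_ap_a|\eta_a-c|, \tag{7}$$
$$\gamma\big[(t-h)^2+h(1-h)\big]\le\Psi(t)+2h(1-h). \tag{8}$$

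*Proof.* For (7), use $|t-\eta_0|\ge|t-c|-|\eta_0-c|$ and $|t-\eta_a|\le|t-c|+|\eta_a-c|$.

For (8), put $x=\eta_0$ and $y=\sum_{a\ge1}p_a\eta_a/q$, so that $h=px+qy$. Since $|t-\eta|\le t+\eta-2t\eta$ on $[0,1]^2$, it suffices to prove
$$\Lambda:=p|t-x|-q(t+y-2ty)+2h(1-h)-\gamma(t^2-2th+h)\ge0 .$$
For fixed $t$, $\Lambda$ is concave in $(x,y)$ on each of the rectangles $[0,t]\times[0,1]$ and $[t,1]\times[0,1]$. It is therefore enough to check $x\in\{0,t,1\}$ and $y\in\{0,1\}$. Replacing $(t,x,y)$ by $(1-t,1-x,1-y)$ leaves $\Lambda$ unchanged, so we may take $y=0$. The values at $x=0,t,1$ are respectively
$$\gamma\,t(1-t),\qquad(1-2q^2)\,t(1-t),\qquad(1-t)(4pq+\gamma t).$$
All three are nonnegative. ∎

*Proof of Theorem 4.2.* Apply Lemma B.1 with the true inputs to the fixed point $f_\infty$. Writing $\Psi_v$ for $\Psi$ with the values $\eta_a(v)$, we obtain
$$\mathbb E\,\Psi_V(f_\infty(V))\le\varepsilon. \tag{9}$$
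Let $\psi(X,A)=f(V)$ be any fair predictor. By (7) with $c=f(V)$ and (9),
$$\gamma\|f_\infty-f\|\le\varepsilon+\mathbb E|\phi^*-\psi|. \tag{10}$$
Taking $f=h$ and using Lemma 4.1 gives (4).

By Jensen's inequality, $\mathbb E|\phi^*-\psi|\le R_1(\psi)$. Hence (10) gives
$$R_1(\psi_k)\le R_1(\psi)+\|f_\infty-f\|+r^k/2\le(1+1/\gamma)R_1(\psi)+\varepsilon/\gamma+r^k/2 .$$
Since $1+1/\gamma=2p/\gamma$, taking the infimum over $\psi$ gives (5).

For binary $Y$, we have $\mathbb E[Y\mid V]=h(V)$. A fair predictor $f(V)$ therefore has Brier score $\mathbb E[(f-h)^2+h(1-h)]$, and $R_2^*=\mathbb E[h(1-h)]$. Now (8) and (9) give $\gamma R_2(\psi_\infty)\le\varepsilon+2R_2^*$. Squared loss is 2-Lipschitz on $[0,1]$, so Lemma 4.1 gives (6).

The two optimality statements were proved in Section 3, using $Y^{\rm II}$ and $Y^{\rm III}$ respectively. ∎

### B.3 Proof of Theorem 4.3

Let $\hat f_k$ be the estimated iterates. Put $d_k=\|\hat f_k-f\|$ and
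$$\Delta=\mathbb E|\phi^*-\psi|=\sum_ap_a\|\eta_a-f\|.$$
Since $|\hat f_k-f|$ takes values in $[0,1]$, its integrals against $(\hat G_a)_\#P_a$ and $P_0$ differ by at most their total variation distance. Inserting $f\circ\hat G_a$ therefore gives
$$\sum_{a\ge1}p_a\int|\hat f_k\circ\hat G_a-f\circ G_a|\,dP_a\le qd_k+\varepsilon_{\rm fit}+\varepsilon_G. \tag{11}$$
Lemma B.1, (11) and the triangle inequality yield $p\,d_{k+1}\le q\,d_k+\Delta+\bar\varepsilon$. Since $d_0\le1/2$, induction gives
$$d_k\le r^k/2+(\Delta+\bar\varepsilon)/\gamma. \tag{12}$$
Adding the majority's contribution $p\,d_k$ to (11), we get $\mathbb E|\hat\psi_k-\psi|\le d_k+\bar\varepsilon$. The risk bound follows from (12) and $\Delta\le R_1(\psi)$.

For two groups, $\psi$ is fair, so (11) gives
$$\mathrm{TE}(\hat\psi_k)\le d_k+\int|\hat f_k\circ\hat G_1-f\circ G_1|\,dP_1\le2d_k+(\varepsilon_{\rm fit}+\varepsilon_G)/q .$$
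Apply (12) again. ∎

### B.4 Proof of Theorem 5.1

**Part 1.** Positive numbers, each smaller than the sum of the others, are the side lengths of a nondegenerate planar polygon. Hence there are angles $\theta_a\in[0,2\pi)$, not all congruent modulo $\pi$, with $\sum_ap_ae^{i\theta_a}=0$. In particular,
$$\kappa:=\min_x\sum_ap_a\cos^2(x+\theta_a)>0 .$$
For small $\lambda>0$, let $K(u)=\sin u/\cosh(\lambda u)$. We construct increasing diffeomorphisms $T_a$ of $\mathbb R$ with
$$\sum_ap_aK(T_a(x))=0\quad\text{for all }x. \tag{13}$$

On the strip $\mathbb R\times[-1,1]$, define
$$\tau_a(x,t)=x+\theta_a+t\cos(x+\theta_a),\qquad
\Phi_\lambda(x,t)=\sum_ap_a\frac{\cosh(\lambda x)}{\cosh(\lambda\tau_a)}\sin\tau_a .$$
The function $\tau_a-x$ and its derivatives are bounded, and $|(\log\cosh)'|\le1$. Each ratio in this sum is therefore $1+O(\lambda)$, with gradient $O(\lambda)$, uniformly on the strip. So $\Phi_\lambda-\Phi_0$ and its gradient are uniformly $O(\lambda)$.

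We have $\Phi_0(x,0)=0$ and $\partial_t\Phi_0(x,0)\ge\kappa$ for all $x$, and $\Phi_0$ has bounded second derivatives. For sufficiently small $\lambda$, it follows that, uniformly in $x$ and $|t|\le\sqrt\lambda$,
$$\Phi_\lambda(x,0)=O(\lambda),\qquad\partial_t\Phi_\lambda\ge\kappa/2,\qquad\partial_x\Phi_\lambda=O(\sqrt\lambda).$$
Thus $\Phi_\lambda(x,\cdot)$ has a unique zero $t(x)$ in $(-\sqrt\lambda,\sqrt\lambda)$. By the implicit function theorem, $t$ is smooth and $t'=O(\sqrt\lambda)$. The maps $T_a(x)=\tau_a(x,t(x))$ have derivative $1+O(\sqrt\lambda)$, so they are increasing diffeomorphisms. They satisfy (13).

Let $U$ have density $|K'|/N$, where $N=\int|K'|<\infty$. Set $X=T_A^{-1}(U)$ and $Y=\mathbf 1\{K'(U)>0\}$. For every $x$,
$$\mathbb E\big[(2Y-1)\mathbf 1\{X\le x\}\big]=\frac1N\sum_ap_a\int_{-\infty}^{T_a(x)}K'(u)\,du=0$$
by (13). Hence $\phi^\circ\equiv1/2$.

Finally, $K'$ is analytic and not identically zero, so $U$ has an almost everywhere positive density. It is therefore an increasing homeomorphic image of a standard normal variable, and we absorb that homeomorphism into the mechanisms.

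**Part 2.** Let $U$ be a uniform bit, $X=U\oplus\mathbf 1\{A\ne0\}$ and $Y=U$. Since $p=1/2$, $X$ is independent of $Y$, and the label is erased.

For the second claim, let $U$ be uniform on $\{0,\dots,N\}$, with $N\ge1$, and let $X=U+\mathbf 1\{A\ne0\}$. Put $Y=\mathbf 1\{U\text{ is even}\}$. Let $Y'=Y$ if $X\in\{0,N+1\}$, and $Y'=1-Y$ otherwise. Both labels have the same $\phi^\circ$, which equals $1/2$ on $\{1,\dots,N\}$.

A finite factor forces the output $Y$. Under $Y'$ this output has risk $N/(N+1)$, whereas $R_2^*\le R_1^*=1/(N+1)$. The factor is therefore at least $N$, which is arbitrary.

**Part 3.** We use the distributional transform (Rüschendorf, 2009): if a real random variable $Z$ has distribution function $H$ and $\zeta$ is an independent uniform variable on $[0,1]$, then $Q=(1-\zeta)H(Z-)+\zeta H(Z)$ is uniform and $Z=H^{-1}(Q)$ almost surely. Here $H^{-1}$ is the quantile function.

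**Lemma B.3.** *Let $S_a$ be finitely many increasing triangular maps of $\mathbb R^d$, let $(\lambda_a)$ be a probability vector, and put $\mathcal L=\sum_a\lambda_a(S_a)_\#$. The only finite signed measure with $\mathcal L\mu=-\mu$ is zero.*

*Proof.* Suppose $\mu\ne0$, and scale it so that $\nu=|\mu|$ is a probability measure. Then $\nu=|\mathcal L\mu|\le\mathcal L\nu$. The total masses agree, so $\mathcal L\nu=\nu$.

There is consequently a stationary sequence $(\omega_n,Z_n)_{n\in\mathbb Z}$ in which the $\omega_n$ are i.i.d. with law $\lambda$, each $Z_n\sim\nu$ is independent of $(\omega_j)_{j\ge n}$, and $Z_{n+1}=S_{\omega_n}(Z_n)$. Let $\delta=d\mu/d\nu\in\{-1,1\}$. Then
$$\mathbb E[\delta(Z_0)\delta(Z_1)]=\int\delta\,d(\mathcal L\mu)=-1,$$
so $\delta(Z_1)=-\delta(Z_0)$ almost surely.

Write $\omega=(\omega_n)_{n\in\mathbb Z}$, and let $\sigma$ be the left shift. Take uniforms $\zeta_1,\dots,\zeta_d$, independent of each other and of the sequence. Define $Q_i$ by applying the distributional transform, with $\zeta_i$, to the coordinate $Z_{0,i}$ under its conditional law given $(\omega,Z_{0,<i})$. Then $Q_i$ is uniform and independent of $(\omega,Z_{0,<i},\zeta_{<i})$. It follows that $Q$ is uniform on $[0,1]^d$ and independent of $\omega$. Taking successive conditional quantiles gives $Z_0=\chi(\omega,Q)$ almost surely, for a measurable map $\chi$.

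The triple $(\sigma\omega,Z_1,\zeta)$ has the same law as $(\omega,Z_0,\zeta)$. The same construction applied to it gives $Q'$ with $Z_1=\chi(\sigma\omega,Q')$. By triangularity and invertibility, $(\sigma\omega,Z_{1,<i})$ and $(\omega,Z_{0,<i})$ determine each other. Conditionally on them, $Z_{1,i}$ is a fixed strictly increasing function of $Z_{0,i}$. Such a function preserves the distributional transform, so $Q'=Q$ almost surely.

Thus $J=\delta\circ\chi$ satisfies $J(\sigma\omega,Q)=-J(\omega,Q)$ almost surely. By independence and Fubini's theorem, there is a fixed $y\in[0,1]^d$ such that $J(\sigma\omega,y)=-J(\omega,y)$ for almost every $\omega$. Then $J(\cdot,y)$ is invariant under $\sigma^2$, which is ergodic because $\omega$ is i.i.d. So $J(\cdot,y)$ is almost surely a constant in $\{-1,1\}$ equal to its own negative, a contradiction. ∎

Now take two unbiased label distributions with the same $\phi^\circ$. Let $D(u)$ be the difference of their conditional means given $U=u$, and put $d\mu=D\,dP_U$. Since $g$ is injective, equality of the blind Bayes predictors gives
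$$\sum_ap_a\,F_Z(\cdot,a)_\#\mu=0 .$$
Push forward by $F_Z(\cdot,0)^{-1}$ and use $p_0=1/2$. This gives $\mathcal L\mu=-\mu$, with $\lambda_a=2p_a$ and $S_a=F_Z(\cdot,0)^{-1}\circ F_Z(\cdot,a)$ for $a\ge1$. By Lemma B.3, $D=0$ almost surely. ∎

### B.5 Proof of Theorem 5.2

Put $r_a=p_a/p$ for $a\ge1$, and $\rho=\min_ar_a$. For a word $w=a_1\cdots a_j$ over $\{1,\dots,m-1\}$, let $|w|=j$ and $c_w=\prod_ir_{a_i}$, with $c_\emptyset=1$. Then $\sum_wc_w=1/(1-r)$.

**Counting words.** Let $m\ge3$. The function $s\mapsto\sum_{a\ge1}r_a^s$ decreases strictly from $m-1>1$ to $r<1$ on $[0,1]$, so the exponent $s$ exists and is unique.

For $0<\tau<1$, the set $W=\{w:c_w>\tau\}$ is a finite rooted tree. Let $B$ consist of the one-letter extensions of its words that lie outside $W$. Every $w\in B$ has $\rho\tau<c_w\le\tau$. Replacing a word by all its children preserves the sum of $c_w^s$ and adds $m-2$ words. Hence $\sum_{w\in B}c_w^s=1$ and $|B|=1+(m-2)|W|$. Every word outside $W$ has exactly one prefix in $B$. Therefore
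$$|W|<|B|,\qquad\tau^{-s}\le|B|\le(\rho\tau)^{-s},\qquad
\sum_{w\notin W}c_w=\frac{\sum_{w\in B}c_w}{1-r}\le\frac{\tau^{1-s}}{1-r}. \tag{14}$$

**Upper bounds.** For $m=2$, use (4) with $k=n$.

For $m\ge3$, define $M_af=(\pi_a/\pi_0)\,f\circ G_a$, reading $1/\pi_0$ as zero on the $P_0$-null set where $\pi_0=0$. By (1), $\|M_af\|\le r_a\|f\|$ and $\|1/\pi_0\|\le1/p$. For unbiased labels, (2) becomes
$$\Big(I+\sum_{a\ge1}M_a\Big)\big(h-\tfrac12\big)=\frac{\phi^\circ-\frac12}{\pi_0}\qquad P_0\text{-almost everywhere}.$$
Since $r<1$, the Neumann series converges absolutely in $L^1(P_0)$. Expanding it gives
$$h(v)=\frac12+\sum_w(-1)^{|w|}C_w(v)\Big(\phi^\circ(v_w)-\frac12\Big), \tag{15}$$
where $v_w=G_{a_j}\circ\dots\circ G_{a_1}(v)$ and $C_w=M_{a_1}\cdots M_{a_j}(1/\pi_0)$. The weights $C_w$ are nonnegative, depend only on the feature model, and satisfy $\|C_w\|\le c_w/p$.

Take $\tau=(2/n)^{1/s}/\rho$, which is less than $1$ for large $n$. By (14), $|W|<n/2$. At $v=G_ax$, evaluate the terms of (15) with $w\in W$ exactly.

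Let $S(v)=\sum_{w\notin W}C_w(v)$, which is finite almost everywhere. If $0<S(v)<\infty$, draw $n-|W|$ independent words outside $W$ with probabilities $C_w(v)/S(v)$. Estimate the remaining sum by the average of
$$S(v)(-1)^{|w|}\big(\phi^\circ(v_w)-\tfrac12\big).$$
Otherwise estimate it by zero. Each sampled term is unbiased and bounded by $S(v)/2$, so the mean absolute error is at most $S(v)/\sqrt{2n}$. Clipping the result to $[0,1]$ cannot increase the error. By (14),
$$e_n\le\frac{\|S\|}{\sqrt{2n}}\le\frac{\tau^{1-s}}{\gamma\sqrt{2n}}=O\big(n^{1/2-1/s}\big).$$
For a fixed seed, the output depends on $(x,a)$ only through $v$, so it is fair.

**Lower bounds.** If $m=2$, let $B$ be the set of words of length at most $n$. If $m\ge3$, let $B$ be as above with $\tau=(2n)^{-1/s}$. Let $L$ be the largest length of a word in $B$, and choose a prime $\ell>m^L$.

Let $\Gamma$ be the product of $\mathbb Z_2$ and the group of affine bijections of $\mathbb F_\ell$. Let $t_0$ be its identity. For $a\ge1$, put $t_a=(1,\ z\mapsto mz+a)$, and write $t_w=t_{a_1}\cdots t_{a_j}$. These elements have two properties.

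- The affine part of $t_w$ sends $0$ to $\sum_ia_im^{i-1}$. The digits $a_i$ are nonzero, so words of length at most $L$ give distinct elements.
- Any two words that give the same element have lengths of the same parity.

Take $U$ uniform on $\Gamma$ and $X=Ut_A^{-1}$. Then $V=U$, $G_ax=xt_a$ and $\pi_a\equiv p_a$. For independent uniform signs $(\xi_z)_{z\in\Gamma}$, set $Y=h(U)$, where
$$h(v)=\frac12+\frac{1-r}2\sum_w(-1)^{|w|}c_w\,\xi_{vt_w}\in[0,1].$$
In $\phi^\circ(x)=\sum_ap_ah(xt_a)$, all nonempty words cancel. This leaves
$$\phi^\circ(x)=\frac12+\frac\gamma2\,\xi_x .$$
Each query thus reveals one sign. By the parity property, the coefficient of $\xi_{vt_w}$ in $h(v)$ has absolute value at least $(1-r)c_w/2$.

Condition on $(X,A)$, the seed and the answers to the queries. The output is then fixed, and the unqueried signs remain independent and uniform. Let $\alpha_z$ be their coefficients in $h(V)$. By symmetry, the conditional expected error is at least
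$$\mathbb E\Big|\sum_z\alpha_z\xi_z\Big|\ \ge\ \max\Big\{\max_z|\alpha_z|,\ \Big(\frac13\sum_z\alpha_z^2\Big)^{1/2}\Big\}.$$
The first bound is Jensen's inequality. For the second, the sum $\Xi$ satisfies $\mathbb E\Xi^4\le3(\mathbb E\Xi^2)^2$, and Hölder's inequality gives $\mathbb E\Xi^2\le(\mathbb E|\Xi|)^{2/3}(\mathbb E\Xi^4)^{1/3}$.

If $m=2$, one of the $n+1$ points $Vt_w$, $w\in B$, is unqueried. The error is then at least $(1-r)r^n/2$.

If $m\ge3$, (14) gives $|B|\ge2n$, so at least $n$ of these points are unqueried, each with $c_w>\rho\tau$. The error is then at least
$$\frac{(1-r)\rho\tau\sqrt n}{2\sqrt3}=\Omega\big(n^{1/2-1/s}\big).$$
Both bounds hold on average over $\xi$. For each postprocessor, they therefore hold for some fixed $\xi$, which defines an unbiased label distribution. ∎
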